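# When Does Overlapping Covariance Intersection Match the Kalman Filter? Network Growth and the Required Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping covariance intersection (OCI) replaces the joint error covariance of a network by upper bounds on small overlapping parts of it. In a filter these bounds are recomputed from one another at every step, so their conservatism may accumulate. We determine when it does. We consider linear time-varying systems on bounded-degree networks, with nearest-neighbor coupling and uncorrelated, nondegenerate noises and initial errors. We give a closed-form OCI filter with windows of radius $r$, which communicates over $2r$ hops per step and is always consistent. Suppose that the model matrices and the centralized Kalman covariance are uniformly bounded and that the networks grow subexponentially. Then, with a suitable fixed fusion weight, the reported bounds approach the Kalman covariances exponentially in $r$, uniformly in time and network size. The growth condition is necessary for such a guarantee. Every exponentially growing family of networks carries uniformly stable systems on which all recursions that retain only covariance bounds on boundedly many agents are arbitrarily conservative. Under polynomial growth, with normalized Kalman covariance at most $p$, the worst-case radius needed for a factor $1+\varepsilon$ is of order $p\log(1/\varepsilon)$ when $\varepsilon\le 1/p$. Finally, on any bounded-degree networks, local bounds can certify a filter with bounded local gains exactly when its error dynamics are exponentially stable in the maximum norm.

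## I. Introduction

A centralized Kalman filter stores the cross-covariance of every pair of agents, which is out of reach in very large networks. Covariance intersection (CI) [1] discards this information and compensates by reporting a bound that is valid for every possible correlation. Pedroso, Batista, and Heemels [2] proposed an intermediate information structure, *overlapping covariance intersection* (OCI). In their motivating application, each agent estimates only its own state but keeps a bound on the joint error covariance of its neighborhood. They characterize the feasibility of one fusion step and optimize that step over the Kahan family of bounds [3] by semidefinite programming.

A filter repeats this step indefinitely, and each conservative output becomes the next input. A one-step analysis therefore leaves the main question about OCI open.

> Can overlapping bounds of fixed size support a filter whose *reported* accuracy stays close to that of the centralized Kalman filter, at all times and for every network size? If so, how much overlap is needed?

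### A. Motivating Example

Consider two agents with scalar states, no measurements, unit noise, and dynamics

$$x^{k+1}=\frac{\rho}{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}x^k+w^k,\qquad 0<\rho<1 .$$

Starting from the identity covariance, the errors remain uncorrelated and their variances remain below $1/(1-\rho^2)$. Now let each agent retain only a bound $b_k$ on its own variance. Full correlation cannot be excluded, so consistency forces $b_{k+1}\ge2\rho^2b_k+1$. The bounds diverge when $\rho^2\ge1/2$.

A joint bound on both agents repairs this example. In a large network, however, every neighborhood has a boundary at which the same loss occurs. To renew its bound, an agent must borrow from agents outside its neighborhood, whose bounds were renewed in the same way. We will see that the outcome depends on how fast the Kalman filter forgets, compared with how fast neighborhoods grow.

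### B. State-of-the-art

Four lines of work are relevant.

1. *Single fusion steps.* CI is optimal for two estimates [4], but in general not for more [5]. Whether OCI can tractably use a less conservative family of bounds is asked in [2].
2. *Consistent recursive filters.* Boundedness of CI-based filters is proved in [6], [7], where each agent estimates the global state or the positions of the whole team. The filter of [8] uses local states and block-diagonal bounds, and converges under conditions on the couplings. OCI is applied to cooperative localization in [9]. The recent discussion in [10] describes CI methods, including their overlapping variants, as inherently conservative.
3. *Approximations of centralized filters.* These use banded information matrices [11], a forgetting factor in place of the process noise [10], or localized ensembles, analyzed under weak interactions or an assumed localized structure [12], [13]. They do not aim at deterministic covariance bounds that remain valid for every model.
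4. *Spatial decay.* The closest performance result is due to Shin *et al.* [14]. For time-invariant linear-quadratic control on subexponentially growing graphs, truncating the centrally computed gain costs an amount exponentially small in the truncation radius.

We borrow from [14] the idea of deriving spatial decay from a space-time least-squares problem, and we use the Combes–Thomas method [15] to obtain the rate. Spatial decay does not settle our question. The gains must be computed from conservative local bounds, and the bounds must be computed from those gains.

### C. Contributions

Under the model of Section II, we prove the following.

(a) A closed-form OCI filter is always consistent. For bounded models with bounded Kalman covariance, it is nearly optimal under a condition relating its radius to the growth of the network (Theorem 1). No weak coupling or local observability is assumed.

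(b) Every recursion of local bounds needs a radius of order $p\log(1/\varepsilon)$ in the worst case (Theorem 2). Under polynomial growth and for $\varepsilon\le1/p$, our filter attains this order.

(c) OCI scales for all such classes of systems if and only if the networks grow subexponentially (Theorem 3).

(d) For bounded local gains, local bounds certify exactly the filters that are stable in the maximum norm (Theorem 4). This decides the scalability of the localization example of [2], with anchors and unit noise variances, on all bounded-degree networks.

### D. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $M^+$ the pseudoinverse, and $\preceq$ the Loewner order. Vectors and matrices are partitioned by agent, and $E_i$ selects the state of agent $i$. The hop distance is $d(i,j)$, and $\mathcal N_i(m):=\{j:d(i,j)\le m\}$. A matrix has *range* $m$ if its $(i,j)$ block vanishes whenever $d(i,j)>m$. We write $|u|_1:=\sum_j\|E_ju\|$ and $|x|_\infty:=\max_j\|E_jx\|$. The operator norm induced by the latter is $|M|_\infty$.

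## II. Problem Formulation

Fix a family $\mathfrak G$ of finite connected undirected graphs with uniformly bounded degree. Let $V(m)$ be the largest cardinality of a set $\mathcal N_i(m)$ in the family. Since $V(m+n)\le V(m)V(n)$, the *growth rate*

$$h:=\lim_{m\to\infty}\frac{\ln V(m)}m=\inf_{m\ge1}\frac{\ln V(m)}m$$

exists. The growth is *subexponential* if $h=0$. Grids of fixed dimension have $h=0$, whereas binary trees and expanders have $h>0$.

On a graph of $\mathfrak G$, consider the system

$$x^{k+1}=A_kx^k+w^k,\qquad y^k=C_kx^k+v^k, \tag{1}$$

where agent $i$ owns the blocks $x_i^k$ and $y_i^k$. Denote the error of the initial estimate by $w^{-1}:=x^0-\hat x^0$.

**Assumption 1.** The matrices $A_k$ and $C_k$ have range one. The blocks $w_i^k$, $k\ge-1$, and $v_i^k$, $k\ge0$, have zero mean and identity covariance, and are mutually uncorrelated.

This assumption holds throughout. Known positive definite local noise covariances reduce to the identity by rescaling each agent's state and measurement.

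The centralized Kalman filter has $P_0=I$ and

$$\begin{aligned}S_k&=I+C_kP_kC_k^\top,& K_k^\star&=P_kC_k^\top S_k^{-1},\\ \bar P_k&=(P_k^{-1}+C_k^\top C_k)^{-1},& P_{k+1}&=A_k\bar P_kA_k^\top+I .\end{aligned} \tag{2}$$

For $a\ge1$ and $p\ge2$, let $\mathcal S(a,p)$ be the class of systems on graphs of $\mathfrak G$ such that

$$\|A_k\|\le a,\qquad \|C_k\|\le a,\qquad P_k\preceq pI\qquad\text{for all }k .$$

The last condition asks only that the centralized filter work uniformly well.

We consider linear unbiased filters

$$\bar x^k=\hat x^k+K_k(y^k-C_k\hat x^k),\qquad \hat x^{k+1}=A_k\bar x^k . \tag{3}$$

The covariance of $x^k-\hat x^k$ satisfies $\Pi_0=I$ and

$$\Pi_{k+1}=F_k\Pi_kF_k^\top+R_k, \tag{4}$$

where $F_k:=A_k(I-K_kC_k)$ and $R_k:=I+A_kK_kK_k^\top A_k^\top$. Set $R_{-1}:=I$ and $\Phi(k,t):=F_{k-1}\cdots F_t$, with $\Phi(k,k)=I$. A star marks the corresponding quantities for the gains $K_k^\star$.

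**Definition 1.** An *OCI scheme* consists of gains $K_k$ and, for each $k$, finitely many bounds defining a set

$$\mathcal P_k=\{P\succeq0:\ W_bPW_b^\top\preceq X_b\ \text{ for all } b\in\mathcal I_k\},$$

such that

$$I\in\mathcal P_0,\qquad F_kPF_k^\top+R_k\in\mathcal P_{k+1}\quad\text{for all }P\in\mathcal P_k. \tag{5}$$

A bound *involves* agent $j$ if $W_bE_j^\top\ne0$. The scheme has *order* $s$ if each bound involves at most $s$ agents. It has *radius* $r$ if the agents involved in each bound lie in some $\mathcal N_i(r)$.

A *certificate* for agent $i$ at time $k$ is a matrix $B$ with $E_iPE_i^\top\preceq B$ for all $P\in\mathcal P_k$. The *loss* of the scheme is the least $L\le\infty$ such that $L\,E_iP_kE_i^\top$ is a certificate for all $i$ and $k$.

Condition (5) says that the new bounds follow from the old ones. It implies $\Pi_k\in\mathcal P_k$, so certificates are consistent.

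**Remark 1.** Definition 1 permits any number of bounds, exact solution of every OCI problem, centralized gains, and knowledge of the future model. Theorems 2 and 3(ii) hold even with these freedoms. The essential restriction is that past errors are known only through the bounds. Our lower bounds do not cover methods that retain other information, such as samples or independence relations.

## III. Recursive Overlapping Covariance Intersection

### A. A Closed-Form Filter

Choose an integer $\ell\ge1$ and a weight $\delta\in(0,1)$, and put $r:=5\ell$. Let $W_i$ select the states in the *window* $\mathcal N_i(r)$, let $D_i$ select the measurements in $\mathcal N_i(\ell)$, and put $\mathcal J_i:=\mathcal N_i(r+\ell+2)$.

Agent $i$ stores its estimate $\hat x_i^k$ and one window bound $X_i^k$, with $X_i^0=I$. Write

$$Z_i^k:=W_i^\top X_i^kW_i,\qquad B_i^k:=E_iZ_i^kE_i^\top .$$

At time $k$, the agent performs three steps.

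*1) Gain.* It computes the $i$th block row of $K_k$,

$$K_{k,i}=E_iZ_i^kC_k^\top D_i^\top\big(I+D_iC_kZ_i^kC_k^\top D_i^\top\big)^{-1}D_i, \tag{6}$$

and applies its row of (3). It reports $B_i^k$ for the predicted estimate. For the updated estimate it reports

$$\bar B_i^k:=(E_i-K_{k,i}C_k)Z_i^k(E_i-K_{k,i}C_k)^\top+K_{k,i}K_{k,i}^\top .$$

*2) Fusion.* It forms the Kahan combination

$$Y_i^k=(1-\delta)\,W_i^\top (X_i^k)^{-1}W_i+\frac{\delta}{|\mathcal J_i|}\sum_{j\in\mathcal J_i}E_j^\top (B_j^k)^{-1}E_j . \tag{7}$$

*3) Propagation.* It sets

$$X_i^{k+1}=W_i\big(F_k(Y_i^k)^+F_k^\top+R_k\big)W_i^\top . \tag{8}$$

Although written with global matrices, these steps use only data from agents within $r+\ell+2\le2r$ hops. For bounded local dimensions, the memory, computation, and communication per agent are independent of the network size.

**Theorem 1.**

(i) For every $\ell$ and $\delta$, the filter (6)–(8) is an OCI scheme of radius $r$. The matrices $B_i^k$ and $\bar B_i^k$ bound the true error covariances of $\hat x_i^k$ and $\bar x_i^k$.

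(ii) There is an absolute constant $c$ with the following property. If the system belongs to $\mathcal S(a,p)$ and

$$e^{-\ell/(50ap)}\le\delta\le\big(2ap\,V(\ell)\big)^{-c}, \tag{9}$$

then for all $i$ and $k$,

$$B_i^k\preceq(1+\sqrt\delta)\,E_iP_kE_i^\top,\qquad \bar B_i^k\preceq(1+\sqrt\delta)\,E_i\bar P_kE_i^\top .$$

*Proof.* See Appendix A. ∎

A wrong guess of $p$ in choosing the parameters can therefore cost accuracy, but it cannot cause inconsistency.

**Remark 2.** The sum in (7) includes the agents *inside* the window, and the proof uses this overlap. Stable dynamics may become unstable when restricted to a window. For instance, $\left[\begin{smallmatrix}2&-2\\2&-2\end{smallmatrix}\right]$ is nilpotent, while both of its diagonal entries are unstable. The overlapping bounds allow the analysis to follow the global error dynamics and charge every truncation residual to the second term of (7). The residuals have size about $\delta$, so even at the price $1/\delta$ their squares cost only about $\delta$.

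### B. The Required Overlap

The next result uses a covariance version of the wrapping effect of interval analysis [16].

**Theorem 2.** Let $p\ge2$, $r\ge0$, and $q:=(1-1/p)^{2r+2}$. Every graph of $\mathfrak G$ with diameter at least $2r+1$ carries a time-invariant system in $\mathcal S(1,p)$ on which every scheme of radius $r$ has loss at least

$$1+\frac{q}{1-2q}\quad\text{if }q<\tfrac12,$$

and infinite loss if $q\ge\frac12$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Suppose that $V(m)\le(m+1)^\gamma$ for all $m$ and that $\mathfrak G$ has unbounded diameter. For $0<\varepsilon\le1/2$, let $r^\star$ be the least radius at which every system in $\mathcal S(a,p)$ admits a scheme with loss at most $1+\varepsilon$. Then

$$\frac{p-1}{2}\ln\frac1\varepsilon\ \le\ r^\star+1\ \le\ c_{a,\gamma}\,p\ln\frac p\varepsilon ,$$

where $c_{a,\gamma}$ depends only on $a$ and $\gamma$. The filter (6)–(8) attains the upper bound.

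*Proof.* Theorem 2 requires $q\le\varepsilon$, and $-\ln(1-1/p)\le1/(p-1)$. This gives the lower bound. For the upper bound, take $\delta=e^{-\ell/(50ap)}$. Condition (9) and $\sqrt\delta\le\varepsilon$ both hold if

$$\ell\ge50ap\max\big\{2\ln(1/\varepsilon),\ c\ln\big(2ap(\ell+1)^\gamma\big)\big\}.$$

A sufficiently large multiple of $p\ln(p/\varepsilon)$, rounded up, satisfies this inequality. ∎

For $\varepsilon\le1/p$, the two sides have the same order. This bears on the question in [2] about less conservative families of bounds. In this regime, even solving every OCI problem exactly can reduce the worst-case radius by only a constant factor.

**Remark 3.** Large disjoint clusters cannot replace overlap. Fix a partition of a network into at least two clusters, and require each bound to involve a single cluster. Place the system of Section I-A, with $\rho^2=1/2$, on an edge joining two clusters. It belongs to $\mathcal S(1,2)$, and the argument of Appendix B, with loop length one, gives infinite loss.

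### C. The Networks on Which OCI Scales

**Theorem 3.** Let $c$ be the constant of Theorem 1.

(i) If $50c\,ap\,h<1$, then for all sufficiently large $\ell$, the filter (6)–(8) with $\delta=e^{-\ell/(50ap)}$ has loss at most $1+e^{-r/(500ap)}$ on all of $\mathcal S(a,p)$.

(ii) If $(p-1)h\ge1$, then for all finite $s$ and $L$ there is a time-invariant system in $\mathcal S(1,p)$ on which every scheme of order $s$ has loss greater than $L$.

Consequently, the following statements are equivalent.

(a) $\mathfrak G$ has subexponential growth.

(b) For all $a,p$, there are finite $s,L$ such that every system in $\mathcal S(a,p)$ admits a scheme of order $s$ with loss at most $L$.

(c) For all $a,p$ and $\varepsilon>0$, there are $\ell,\delta$ such that (6)–(8) has loss at most $1+\varepsilon$ on all of $\mathcal S(a,p)$.

*Proof.* See Appendix C. ∎

> If local bounds of any kind keep the loss bounded on every class $\mathcal S(a,p)$, then one closed-form filter comes arbitrarily close to the Kalman filter on every such class.

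For fixed $a$, parts (i) and (ii) also locate the transition up to a constant factor. It occurs when the growth rate $h$ is comparable to the forgetting rate $1/p$.

### D. What Local Bounds Can Certify

Theorem 3 concerns whole classes of systems. Particular systems may still be tractable on exponentially growing networks, and the following result identifies the filters for which this happens.

**Theorem 4.** Consider a collection of filters (3) on graphs of $\mathfrak G$, such that the ranges of $F_k$ and the norms of $R_k$ are uniformly bounded. The following statements are equivalent, with all constants uniform over the collection.

(i) The gains can be completed to OCI schemes of bounded order with bounded certificates.

(ii) There are $\beta$ and $\lambda<1$ such that $|\Phi(k,t)|_\infty\le\beta\lambda^{k-t}$ for all $k\ge t$.

(iii) The matrices $E_i\Pi_kE_i^\top$ are bounded. Moreover, for each $\varepsilon\in(0,1/2]$, the gains can be completed to schemes of radius $O(\log(1/\varepsilon))$ for which $E_i\Pi_kE_i^\top+\varepsilon I$ is a certificate.

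*Proof.* See Appendix D. ∎

The schemes constructed for (iii) use the model and gains $O(\log(1/\varepsilon))$ steps ahead, in the spirit of finite-step small-gain conditions [17].

Theorem 4 explains the role of growth. A bounded Kalman covariance gives stability in the Euclidean norm, while local certification needs stability in the maximum norm. That subexponential growth reconciles different $\ell^p$ norms is a familiar phenomenon in spectral theory [18].

We apply this to the localization problem of [2]. Vehicles perform scalar random walks, so $A_k=I$. Each edge provides one relative position measurement, held by either endpoint. Some vehicles, called *anchors*, also measure their own position. All noise variances equal one.

**Corollary 2.** For this problem, on any network of bounded degree:

(i) If every vehicle is within $d_0$ hops of an anchor, then for every $\varepsilon>0$ there is a scheme with loss at most $1+\varepsilon$. Its radius and the range of its gains depend only on $\varepsilon$, $d_0$, and the degree bound.

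(ii) Suppose that a vehicle is $d_0\le\infty$ hops from the nearest anchor. In any scheme of order $s$ with gains of range $\ell$, its certificates at time $k$ are at least

$$\frac1s\min\Big\{k+1,\ \frac{d_0}{\ell+1}\Big\}.$$

*Proof.* See Appendix E. ∎

**Example 1.** Take a complete binary tree with anchors at the leaves. Let $(Hx)_i$ be the average of $x$ over the children of $i$, and zero at the leaves. Then $\|H\|\le2^{-1/2}$ and $\|x-Hx\|\le\|Cx\|$. Hence $C^\top C\succeq I/12$ and $P_k\preceq13I$ at every depth. Nevertheless, for fixed order and gain range, the long-run certificate at the root grows at least linearly with the depth.

## IV. Conclusion

For the classes of systems considered here, overlapping bounds of fixed size can reproduce centralized accuracy, with guaranteed consistency, exactly on network families of subexponential growth. Fixed Kahan weights suffice. Under polynomial growth they need the least possible radius, up to a constant factor, when $\varepsilon\le1/p$.

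For fixed $\varepsilon$, a factor $\ln p$ remains between the two bounds of Corollary 1. The constant $c$ has not been optimized, so (9) should not be read as a practical tuning rule. Singular noise covariances, unknown initial correlations, and communication limited to one hop per step are not covered by Theorem 1.

## Appendix: Proofs

We first collect the tools used below. Completing the square gives, for every gain $K$,

$$(I-KC_k)P_k(I-KC_k)^\top+KK^\top=\bar P_k+(K-K_k^\star)S_k(K-K_k^\star)^\top . \tag{10}$$

With $\Delta_t:=A_t(K_t-K_t^\star)$, it follows from (2) and (4) that

$$\Pi_k-P_k=\sum_{t<k}\Phi(k,t+1)\,\Delta_tS_t\Delta_t^\top\,\Phi(k,t+1)^\top\succeq0 . \tag{11}$$

**Proposition 1.** Let $X_b\succ0$, $\omega_b>0$, and $Y=\sum_b\omega_bW_b^\top X_b^{-1}W_b$. For $u$ in the column space of $Y$,

$$u^\top Y^+u=\min\Big\{\sum_b\omega_b^{-1}u_b^\top X_bu_b:\ u=\sum_bW_b^\top u_b\Big\}. \tag{12}$$

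If also $\sum_b\omega_b=1$, $P\succeq0$, and $W_bPW_b^\top\preceq X_b$ for all $b$, then $u^\top Pu\le u^\top Y^+u$.

*Proof.* The vectors $u_b=\omega_bX_b^{-1}W_bY^+u$ are feasible, satisfy the Lagrange conditions, and attain the stated value. By convexity, any feasible decomposition gives

$$u^\top Pu\le\sum_b\omega_b^{-1}u_b^\top W_bPW_b^\top u_b ,$$

which proves the second claim. ∎

Call an integer-valued function $f$ on the agents *admissible* if $|f(i)-f(j)|\le d(i,j)$. Let $z^f$ multiply the block of agent $i$ by $z^{f(i)}$. For $\theta\ge0$, define

$$\|M\|_\theta:=\sup_{f\text{ admissible}}\|e^{\theta f}Me^{-\theta f}\|.$$

This norm is submultiplicative, is invariant under transposition, and dominates $\|M\|$.

**Proposition 2.**

(i) If $M$ has range $m$, then $\|M\|_\theta\le e^{\theta m}\|M\|$. If $m=1$, then $\|e^{\theta f}Me^{-\theta f}-M\|\le2\|M\|\sinh\theta$ for admissible $f$.

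(ii) $\|M\|_{\theta/4}\le\|M\|^{3/4}\|M\|_\theta^{1/4}$.

(iii) If $u$ is supported on $\mathcal N_i(m)$, then the part of $Mu$ outside $\mathcal N_i(n)$ has norm at most $e^{-\theta(n+1-m)}\|M\|_\theta\|u\|$.

(iv) If $M$ has range $m$ and its block rows have norm at most $\kappa$, then $\|M\|\le\kappa\sqrt{V(m)}$.

*Proof.* The matrix $M(z):=z^fMz^{-f}=\sum_nz^nM_n$ is a Laurent polynomial whose norm depends only on $|z|$. Cauchy's estimate gives $\|M_n\|\le\|M\|$. If $M$ has range $m$, only terms with $|n|\le m$ occur. The maximum principle for $z^{-m}M(z)$ on $|z|\ge1$ gives the first claim of (i). The second follows from $(e^\theta-1)+(1-e^{-\theta})=2\sinh\theta$.

Statement (ii) is the three-circles theorem for $M(z)$. For (iii), take $f=d(i,\cdot)$. For (iv), observe that

$$\|Mx\|^2\le\kappa^2\sum_i\sum_{j\in\mathcal N_i(m)}\|x_j\|^2\le\kappa^2V(m)\|x\|^2 . \qquad ∎$$

### A. Proof of Theorem 1

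We begin with (i). Since $R_k\succeq I$, we have $X_i^k\succeq I$, so the recursion is well defined. Put

$$\mathcal P_k=\{P\succeq0:W_iPW_i^\top\preceq X_i^k\text{ for all }i\}.$$

Then $I\in\mathcal P_0$, and every $P\in\mathcal P_k$ satisfies $E_jPE_j^\top\preceq B_j^k$.

The column space of $Y_i^k$ consists of the vectors supported on $\mathcal J_i$. It contains the columns of $F_k^\top W_i^\top$, because $F_k$ has range $\ell+2$. Proposition 1 therefore gives $W_i(F_kPF_k^\top+R_k)W_i^\top\preceq X_i^{k+1}$, which is (5). The rows of $E_i-K_{k,i}C_k$ are supported in the window, so $\bar B_i^k$ is also a valid bound. This proves (i).

Part (ii) needs the following decay estimate for the centralized filter.

**Lemma 1.** For a system in $\mathcal S(a,p)$, let $\theta_0:=1/(50ap)$. If $0\le\theta\le\theta_0$, then

$$\|\Phi^\star(k,t)\|_\theta\le6p\,e^{-\theta_0(k-t)},\qquad\|K_k^\star\|_\theta\le6p .$$

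*Proof.* Fix $k$ and $k'\in\{k-1,k\}$. Let $T$ map $\xi=(\xi_0,\dots,\xi_k)$ to the list

$$\xi_0,\qquad \eta_t:=\xi_t-A_{t-1}\xi_{t-1}\ \ (1\le t\le k),\qquad C_t\xi_t\ \ (0\le t\le k').$$

First, we show that $\|\xi\|\le2p\|T\xi\|$. Put $\lambda=1-1/(2p)$. Since $A_t\bar P_tA_t^\top\preceq(p-1)I$,

$$\lambda^{-1}A_t\bar P_tA_t^\top+\tfrac12I\preceq P_{t+1}.$$

Let $\mathcal E_t:=\xi_t^\top P_t^{-1}\xi_t$. Applying (12) to the decomposition $\xi_{t+1}=A_t\xi_t+\eta_{t+1}$ gives

$$\mathcal E_{t+1}\le\lambda\,\xi_t^\top\bar P_t^{-1}\xi_t+2\|\eta_{t+1}\|^2\le\lambda\mathcal E_t+\|C_t\xi_t\|^2+2\|\eta_{t+1}\|^2 .$$

Summing, and using $\mathcal E_0=\|\xi_0\|^2$, we obtain $\sum_t\mathcal E_t\le4p\|T\xi\|^2$. The claim follows from $\|\xi_t\|^2\le p\,\mathcal E_t$.

Second, we identify the relevant blocks of $T^+$. We use the standard fact that the last block of the least-squares solution $T^+(\hat x^0,0,y)$ is the Kalman prediction if $k'=k-1$, and the Kalman update if $k'=k$ [19]. The error of this solution is $T^+(w,-v)$. Comparing coefficients, $\Phi^\star(k,t)$ is the block of $T^+$ that maps $w^{t-1}$ to the last state when $k'=k-1$. Likewise, $K_k^\star$ is the block that maps $-v^k$ to the last state when $k'=k$.

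Third, we conjugate by exponential weights. Give $\xi_t$, $\eta_t$, and $C_t\xi_t$ the time label $t$. For admissible $f$, let $G$ multiply the coordinates of agent $i$ with label $t$ by $e^{\theta f(i)+\theta_0t}$, and put $T_\pm:=G^{\pm1}TG^{\mp1}$. Proposition 2(i) and $\theta_0\le1/100$ give

$$\|T_\pm-T\|\le a\big(2e^{\theta_0}\sinh\theta_0+e^{\theta_0}-1+2\sinh\theta_0\big)\le6a\theta_0\le\frac1{8p}.$$

Let $J=(T^\top T)^{-1/2}$, so that $\|J\|\le2p$. The matrices $U_\pm:=T_\pm J$ are within $1/4$ of the isometry $TJ$. Hence $\|U_-^\top U_+-I\|\le9/16$, and

$$GT^+G^{-1}=(T_-^\top T_+)^{-1}T_-^\top=J(U_-^\top U_+)^{-1}U_-^\top$$

has norm at most $2p\cdot\frac{16}7\cdot\frac54<6p$. Extracting the two blocks identified above proves the lemma. ∎

We now prove (ii). Put $\Lambda:=2apV(\ell)\ge4$ and $\theta:=\ell^{-1}\ln(1/\delta)$. By (9), $\theta\le\theta_0$.

Write $x\lesssim y$ if $x\le\Lambda^{c'}y$ for an absolute constant $c'$ that does not depend on $c$. In particular, $\theta_0^{-1}\lesssim1$, $\|S_t\|\lesssim1$, and $|\mathcal J_i|\le V(\ell)^8\lesssim1$. We will impose finitely many conditions of the form $\Lambda^{c'}\delta^{\alpha}\le1$, with absolute $\alpha>0$. All of them hold when $c$ is large enough.

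We show by induction on $k$ that, for every $i$ and every $u$ supported on $\mathcal N_i(\ell+1)$,

$$0\le u^\top(Z_i^k-P_k)u\le\delta^{2/3}\|u\|^2. \tag{13}$$

The left inequality follows from part (i) and (11). The right inequality is trivial for $k=0$. Assume (13) at all times $t<k$. The implicit constants below do not depend on $k$.

*Step 1: The gains are close to the Kalman gains.* Fix $t<k$ and omit it from the notation. Let $\hat K_i$ be given by (6) with $P$ in place of $Z_i$. That formula reads only the principal submatrix on $\mathcal N_i(\ell+1)$, and the matrix it inverts is at least $I$. Thus (13) gives $\|K_i-\hat K_i\|\lesssim\delta^{2/3}$.

From $K_i^\star S=E_iPC^\top$ we obtain

$$\hat K_i-K_i^\star D_i^\top D_i=K_i^\star(I-D_i^\top D_i)\,SD_i^\top(D_iSD_i^\top)^{-1}D_i .$$

Lemma 1 and Proposition 2(iii) give $\|K_i^\star(I-D_i^\top D_i)\|\le6p\delta$. Therefore

$$\|K_i-K_i^\star D_i^\top D_i\|\lesssim\delta^{2/3}.$$

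Write $K^\star=\sum_{n\ge0}K^{(n)}$. Here $K^{(0)}$ contains the blocks at distance at most $\ell$, and $K^{(n)}$, $n\ge1$, contains those at distance in $(n\ell,(n+1)\ell]$. Proposition 2(iii) and (iv) yield

$$\|K-K^{(0)}\|\lesssim\delta^{2/3},\qquad \|K^{(n)}\|\le6p\,\delta^nV(\ell)^{(n+1)/2}\quad(n\ge1).$$

Summing the geometric series gives

$$\|K_t-K_t^\star\|\lesssim\delta^{2/3}. \tag{14}$$

In particular, $\|K_t\|,\|F_t\|,\|R_t\|\lesssim1$.

*Step 2: The actual error dynamics decay in space and time.* Since $K_t$ has range $\ell$,

$$\|K_t-K_t^\star\|_\theta\le e^{\theta\ell}\|K_t\|+6p\lesssim\delta^{-1}.$$

Interpolating with (14) by Proposition 2(ii) gives $\|K_t-K_t^\star\|_{\theta/4}\lesssim\delta^{1/4}$. Hence

$$\nu:=\max_{t<k}\|F_t-F_t^\star\|_{\theta/4}\lesssim\delta^{1/4}.$$

Expand $\Phi(k,t)$, a product of $n=k-t$ factors, in the differences $F-F^\star$. A term with $j$ differences contains $j+1$ possibly empty products of starred factors. By Lemma 1,

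$$\begin{aligned}\|\Phi(k,t)\|_{\theta/4}&\le\sum_{j=0}^n\binom nj(6p)^{j+1}\nu^je^{-\theta_0(n-j)}\\&=6p\,(e^{-\theta_0}+6p\nu)^n\le6p\,q_t,\end{aligned} \tag{15}$$

where $q_t:=e^{-\theta_0(k-t)/2}$ and we imposed $6p\nu\le\theta_0/4$. Equations (11), (14), and (15) now give

$$\|\Pi_k-P_k\|\lesssim\delta^{4/3}. \tag{16}$$

*Step 3: The bounds are close to the actual covariance.* Let $u$ be a unit vector supported on $\mathcal N_i(\ell+1)$. Define

$$u_t:=\Phi(k,t)^\top u,\qquad u_t':=W_i^\top W_iu_t,\qquad g_t:=u_t'^\top Z_i^tu_t' .$$

Then $u_t=F_t^\top u_{t+1}$, $g_k=u^\top Z_i^ku$, and $g_0\le\|u_0\|^2$. Because $r-\ell=4\ell$, (15) and Proposition 2(iii) give

$$\|u_t\|\lesssim q_t,\qquad\|u_t-u_t'\|\lesssim\delta q_t .$$

The residual

$$\zeta_t:=F_t^\top u_{t+1}'-u_t'=(u_t-u_t')-F_t^\top(u_{t+1}-u_{t+1}')$$

is supported on $\mathcal J_i$ by the first expression. By the second, $\|\zeta_t\|\lesssim\delta q_{t+1}$.

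Apply (12) to $Y_i^t$ and the vector $F_t^\top u_{t+1}'$. Assign $u_t'$ to the window bound and the blocks of $\zeta_t$ to the bounds $B_j^t$. Since $B_j^t\preceq(p+1)I$ by (13), equation (8) gives

$$\begin{aligned}g_{t+1}&\le\frac{g_t}{1-\delta}+\frac{|\mathcal J_i|(p+1)}{\delta}\|\zeta_t\|^2+u_{t+1}'^\top R_tu_{t+1}'\\&\le\frac{g_t}{1-\delta}+u_{t+1}^\top R_tu_{t+1}+\beta\delta q_{t+1}^2,\end{aligned}$$

with $\beta\lesssim1$. Unrolling this recursion yields

$$g_k\le\sum_{t=0}^k(1-\delta)^{-(k-t)}\big(u_t^\top R_{t-1}u_t+\beta\delta q_t^2\big).$$

On the other hand, (4) gives $u^\top\Pi_ku=\sum_{t=0}^ku_t^\top R_{t-1}u_t$.

Impose $\delta\le\theta_0/4$. Then $(1-\delta)^{-n}\le e^{\theta_0n/2}$ and $(1-\delta)^{-n}-1\le2\delta n\,e^{\theta_0n/2}$. Consequently,

$$g_k-u^\top\Pi_ku\lesssim\delta\sum_{n\ge0}(n+1)e^{-\theta_0n/2}\lesssim\delta .$$

Together with (16), this gives $u^\top(Z_i^k-P_k)u\lesssim\delta$. For large $c$, the left side is therefore at most $\delta^{2/3}$, which closes the induction.

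*Step 4: Conclusion.* The claim for $B_i^k$ follows from (13) and $P_k\succeq I$. By (10), (13), and (14),

$$\|\bar B_i^k-E_i\bar P_kE_i^\top\|\lesssim\delta^{2/3}.$$

Since $\bar P_k\succeq(1+a^2)^{-1}I$, the claim for $\bar B_i^k$ follows for large $c$. ∎

### B. Proof of Theorem 2

Put $m=r+1$, $n=2m$, and $\rho^2=1-1/p$. Take a shortest path with $2m$ agents, labeled $-m,\dots,-1,1,\dots,m$. Its endpoints are $2r+1$ hops apart, so no bound of a scheme of radius $r$ involves both.

Each half of the path carries a loop of $n$ scalar states $\xi_1^\pm,\dots,\xi_n^\pm$. Agent $\pm j$ owns $\xi_j^\pm$ and $\xi_{n+1-j}^\pm$. Define the orthogonal matrix $U$ by

$$(U\xi)_{j+1}^\pm=\xi_j^\pm\quad(1\le j<n),\qquad (U\xi)_1^\pm=\frac{\xi_n^+\pm\xi_n^-}{\sqrt2}.$$

It has range one. Let $A=\rho U$ on these states, let $A$ vanish elsewhere, and let $C=0$. Then $P_k\preceq pI$, and $F_k=A$ for every choice of gains.

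Let $e_\pm$ be the coordinate vectors of $\xi_m^\pm$, which belong to the two endpoints. They satisfy $U^n(e_+\pm e_-)=\sqrt2\,e_\pm$.

Suppose that $\alpha e_+e_+^\top$ and $\alpha e_-e_-^\top$ both belong to $\mathcal P_k$. Every $W_b$ annihilates $e_+$ or $e_-$. Therefore, for both signs,

$$\alpha(e_+\pm e_-)(e_+\pm e_-)^\top\in\mathcal P_k .$$

Apply (5) $n$ times. Since $R_t\succeq I$, $\rho^{2n}=q$, and $\sum_{t<n}\rho^{2t}=p(1-q)$, the resulting element of $\mathcal P_{k+n}$ dominates

$$\big(2q\alpha+p(1-q)\big)\,e_\pm e_\pm^\top .$$

Each $\mathcal P_k$ contains every positive semidefinite matrix below one of its elements. The supposition thus holds at time $k+n$ with $\alpha$ replaced by $2q\alpha+p(1-q)$.

Start from $\alpha=0$. The iterates diverge if $q\ge1/2$, and otherwise tend to $p(1-q)/(1-2q)$. The Kalman variance of $\xi_m^\pm$ is at most $p$, which proves the theorem. ∎

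### C. Proof of Theorem 3

The following lemma shows that bounds of small order charge for past noise in the $\ell^1$ norm.

**Lemma 2.** Every scheme of order $s$ satisfies, for all $u$ and $k$,

$$\sup_{P\in\mathcal P_k}u^\top Pu\ \ge\ \frac1s\sum_{t=0}^k|\Phi(k,t)^\top u|_1^2 .$$

*Proof.* Choose $z_t$ with $|z_t|_\infty\le1$ and $u^\top\Phi(k,t)z_t=|\Phi(k,t)^\top u|_1$. The restriction of $z_t$ to any $s$ agents has squared norm at most $s$. Hence every bound at time $t$ satisfies

$$s^{-1}W_bz_tz_t^\top W_b^\top\preceq W_bW_b^\top\preceq W_bR_{t-1}W_b^\top .$$

Put $Q_0=z_0z_0^\top/s$ and $Q_{t+1}=F_tQ_tF_t^\top+z_{t+1}z_{t+1}^\top/s$. The inequality above and (5) give $Q_t\in\mathcal P_t$ by induction. Finally, $u^\top Q_ku$ equals the stated sum. ∎

For part (i) of the theorem, the hypothesis implies that $\ell/(50ap)\ge c\ln(2apV(\ell))$ for all large $\ell$. Theorem 1 then applies.

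For part (ii), put $\rho^2=1-1/p$. The hypothesis gives $\rho^2e^h>1$. For each $m$, some ball $\mathcal N_o(m)$ contains at least $e^{hm}$ agents. Thus, for some $m'\le m$, the sphere of radius $m'$ about $o$ contains $n\ge e^{hm}/(m+1)$ agents.

Take a breadth-first tree rooted at $o$. Let $n_j$ count the agents of that sphere that descend from $j$, including $j$ itself. Use scalar states, $C=0$, and

$$A_{ij}=\rho\sqrt{n_j/n_i}\quad\text{if $j$ is a child of $i$ and $n_j>0$},$$

with all other entries zero. The nonzero rows of $A$ have disjoint supports and norm $\rho$. Hence $\|A\|\le\rho$, and the system belongs to $\mathcal S(1,p)$.

Row $o$ of $A^{m'}$ has $n$ entries equal to $\rho^{m'}/\sqrt n$. By Lemma 2, every certificate of $o$ at a time $k\ge m'$ is at least $\rho^{2m'}n/s$. The loss is therefore at least

$$\frac{(\rho^2e^h)^m}{(m+1)\,sp},$$

which tends to infinity with $m$.

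Part (i) shows that (a) implies (c). A scheme of radius $r$ has order $V(r)$, so (c) implies (b). If $h>0$, part (ii) with large $p$ contradicts (b), so (b) implies (a). ∎

### D. Proof of Theorem 4

*(i) implies (ii).* We use a Datko-type argument [20]. Let the order be $s$, let the certificates be at most $bI$, and put $\mu=sb$. For a unit vector $u$ supported on one agent, Lemma 2 gives

$$\sum_{t\le k}|\Phi(k,t)^\top u|_1^2\le\mu .$$

By duality, $|\Phi(k,t)|_\infty\le\sqrt\mu$ for all $k\ge t$. Hence, for $t\le t'\le k$,

$$|\Phi(k,t)^\top u|_1^2\le\mu\,|\Phi(k,t')^\top u|_1^2 .$$

Summing over $t'$ yields $|\Phi(k,t)|_\infty^2\le\mu^2/(k-t+1)$. Every product of $\lceil4\mu^2\rceil$ consecutive factors thus has norm at most $1/2$, which gives (ii).

*(ii) implies (iii).* For $P\succeq0$, the triangle inequality gives

$$u^\top Pu\le|u|_1^2\,\max_j\|E_jPE_j^\top\|. \tag{17}$$

Applying this to the noise terms in (4) shows that $E_i\Pi_kE_i^\top\preceq bI$, where $b=\beta^2\sup_t\|R_t\|/(1-\lambda^2)$.

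Choose $m=O(\log(1/\varepsilon))$, $m\ge1$, with $(b+1)\beta^2\lambda^{2m}\le\varepsilon$. Define $\mathcal P_k$ by the bounds

$$E_i\Phi(k+n,k)\,(P-\Pi_k)\,\Phi(k+n,k)^\top E_i^\top\preceq\varepsilon I, \tag{18}$$

for all $i$ and $0\le n<m$. They have the form required by Definition 1 and radius $O(m)$. Clearly $I\in\mathcal P_0$, and the bounds with $n=0$ give the stated certificates.

Let $P\in\mathcal P_k$. Its diagonal blocks are at most $(b+1)I$, so (17) and the choice of $m$ show that (18) also holds for $n=m$. Moreover,

$$F_kPF_k^\top+R_k-\Pi_{k+1}=F_k(P-\Pi_k)F_k^\top .$$

The bound with index $n$ at time $k+1$ therefore follows from the bound with index $n+1$ at time $k$. This proves (5).

*(iii) implies (i).* A scheme of radius $r$ has order $V(r)$. ∎

### E. Proof of Corollary 2

We begin with (i). Let $\chi$ be the indicator vector of the anchors. Then $M:=C^\top C$ is the graph Laplacian plus $\operatorname{diag}\chi$, and $M\mathbf 1=\chi$.

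For the matrix $T$ of Lemma 1 with $k'=k$, we have $T^\top T=L_k\otimes I+I\otimes M$, where $0\prec L_k\preceq4I$. The covariance $\bar P_k$ is the last diagonal block of $(T^\top T)^{-1}$. Diagonalizing $L_k$ gives

$$\bar P_k=\sum_j\pi_j(M+\sigma_jI)^{-1},\qquad F_k^\star=I-\bar P_kM=\sum_j\pi_j\sigma_j(M+\sigma_jI)^{-1},$$

where $\pi$ is a probability vector and $0<\sigma_j\le4$.

Put $v=V(1)$ and $H=vI-M$. The matrix $H$ has nonnegative integer entries and $H\mathbf 1=v\mathbf 1-\chi$. Since every vehicle is within $d_0$ hops of an anchor, $|H^{d_0+1}|_\infty\le v^{d_0+1}-1$. Thus the series

$$(M+\sigma I)^{-1}=\sum_{n\ge0}(v+\sigma)^{-n-1}H^n$$

converges geometrically in the maximum norm, uniformly in $\sigma\ge0$ and in the network. It follows that $F_k^\star$ is entrywise nonnegative. From $F_k^\star\mathbf 1=\mathbf 1-\bar P_k\chi$, we obtain

$$|F_k^\star|_\infty\le1-(v+4)^{-d_0-1}.$$

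Keep only the terms $n<\ell$ to obtain an approximation $\bar P_k^{(\ell)}$ of $\bar P_k$. Use the gain $K_k=\bar P_k^{(\ell)}C^\top$, which has range $\ell$.

The matrices $\bar P_k$, $\bar P_k^{(\ell)}$, and $F_k$ are symmetric, and the spectral norm of a symmetric matrix is at most its maximum norm. Hence $P_k$ is uniformly bounded. Also, since $K_k^\star=\bar P_kC^\top$, both $\|K_k-K_k^\star\|$ and $|F_k-F_k^\star|_\infty$ tend to zero uniformly as $\ell\to\infty$.

For large $\ell$, the $F_k$ are therefore uniform contractions in both norms, and (11) gives $\|\Pi_k-P_k\|\le\varepsilon/2$. Theorem 4(iii) and $P_k\succeq I$ complete the proof of (i).

For (ii), the vector $F_t\mathbf 1-\mathbf 1=-K_tC\mathbf 1$ is supported within $\ell$ hops of the anchors, and $F_t$ has range $\ell+1$. By induction, $E_i\Phi(k,t)\mathbf 1=1$ whenever $(k-t)(\ell+1)\le d_0$. Each such $t$ contributes at least $1/s$ in Lemma 2, and there are at least $\min\{k+1,d_0/(\ell+1)\}$ of them. ∎

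## References

[1] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conf.*, 1997.

[2] L. Pedroso, P. Batista, and W. P. M. H. Heemels, "Overlapping covariance intersection: Fusion with partial structural knowledge of correlation from multiple sources," arXiv:2603.16768, 2026.

[3] W. Kahan, "Circumscribing an ellipsoid about the intersection of two ellipsoids," *Canad. Math. Bull.*, vol. 11, 1968.

[4] M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, "Minimum covariance bounds for the fusion under unknown correlations," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[5] J. Ajgl and O. Straka, "Fusion of multiple estimates by covariance intersection: Why and how it is suboptimal," *Int. J. Appl. Math. Comput. Sci.*, vol. 28, 2018.

[6] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

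[7] T.-K. Chang, K. Chen, and A. Mehta, "Resilient and consistent multirobot cooperative localization with covariance intersection," *IEEE Trans. Robot.*, vol. 38, 2022.

[8] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[9] L. Pedroso *et al.*, "Consistent distributed cooperative localization for ultra large-scale multi-agent systems," arXiv:2606.04872, 2026 (as cited in [10]).

[10] N. De Carli, N. Bastianello, and D. V. Dimarogonas, "ADMM-based distributed Kalman-like observer with applications to cooperative localization," arXiv:2604.21608, 2026.

[11] U. A. Khan and J. M. F. Moura, "Distributing the Kalman filter for large-scale systems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[12] X. T. Tong, "Performance analysis of local ensemble Kalman filter," *J. Nonlinear Sci.*, vol. 28, 2018.

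[13] X. Cheng, D. Sanz-Alonso, and N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927, 2026.

[14] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[16] R. E. Moore, *Interval Analysis*. Prentice-Hall, 1966.

[17] R. Geiselhart, M. Lazar, and F. R. Wirth, "A relaxed small-gain theorem for interconnected discrete-time systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[18] K.-T. Sturm, "On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds," *J. Funct. Anal.*, vol. 118, 1993.

[19] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

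[20] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.
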